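# Sigmoidal networks with a linear reduction layer: the optimal exponent of the reduced dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Normal random projection; Neural network; Schatten norm

**Abstract.** A linear layer placed in front of a feed-forward network lowers the dimension of its input. Bounds based on preserving inner products require a reduced dimension of order at least $\varepsilon^{-2}$ to keep the output within $\varepsilon$. We characterize the optimal exponent of $1/\varepsilon$ for layers that may depend on the weights but not on the inputs. For every Lipschitz sigmoidal activation it is a universal function of $\tau/B$, where $\tau$ is the half-width of the strip of analyticity of the activation and $B$ bounds the norms of the weight vectors. This function is given by a variational formula, with explicit two-sided estimates. For tanh the exponent equals 1 exactly when $B\le\pi/2$, lies in $(1.18,\,1.2]$ for $B=\pi$, and is $2-\Theta(1/B)$ for large $B$. The guarantee holds on the whole unit ball and does not depend on the input dimension or the number of neurons.

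## 1. Introduction

The subject of this paper is the size of a linear dimensionality reduction layer for a given network with one hidden layer of sigmoidal neurons. Skubalska-Rafajłowicz [1] projected the inputs and the weight vectors with one normal random matrix and kept the rest of the network. Her theorem, in the spirit of the Johnson–Lindenstrauss lemma [2], asks for dimension $k$ of order $\varepsilon^{-2}\log(nM/\delta)$. Here $\varepsilon$ is the accuracy, $n$ the number of inputs, $M$ the number of neurons and $\delta$ the probability of failure.

Kabán and Thummanusarn [3] replaced the dependence on $M$ by one on the Frobenius norm of the weights. Lin, Song and Yang [4] treated deeper networks and inputs from subspaces and manifolds. If the projection may depend on the weights and the inputs, the recent theorem of Jain [5] preserves all their inner products in dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2(n+M)))$; see [6,7] for the corresponding lower bounds. Sampling neurons, as in [8], also leads to $\varepsilon^{-2}$, and the gains in the exponent obtained in [9] vanish as the input dimension grows.

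We let the layer depend on the weights, and we preserve the output instead of the individual inner products. The reduced network has the same form as in [1], and it is accurate for all inputs at once. We find the optimal exponent $\alpha\in[1,2]$ in $k\approx\varepsilon^{-\alpha}$. No linear layer has a smaller exponent, even if it is followed by an arbitrary function. Dependence on the weights is necessary for this gain (Section 3).

The closest analytical work known to us is that of Wu and Long [10]. They estimate Kolmogorov widths of classes of networks through spectra of dot-product kernels under the uniform measure on the sphere. For the arctangent they obtain an upper bound whose exponent depends on the weight norm. Their problem is approximation by a fixed linear space of functions. Ours requires two-sided spectral estimates for the worst pair of distributions in any dimension.

Several of our tools are borrowed. The second moment matrix of the gradient comes from the method of active subspaces [11,12]. The passage from averages to a uniform bound is the equivalence argument of optimal design [13]. The random layer is the range finder of [14]. The differential inequality in Appendix A adapts the computation of entanglement rates in [15,16].

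Section 2 contains the two main theorems and their proofs. Section 3 reviews projections chosen independently of the network and lists the standard facts that we use. Section 4 states two lemmas on matrices built from inner products, which are proved in the Appendices.

## 2. The reduced dimension of a network with sigmoidal activation functions

Let $f:\mathbb R\to[-1,1]$ be nondecreasing and Lipschitz with constant $C_L$, with limits $\pm1$ at $\pm\infty$. A compact set of inputs can be rescaled into the unit ball, so we take $X=\{x\in\mathbb R^d:\|x\|\le1\}$. Consider the network

$$y(x)=v_0+\sum_{j=1}^M v_jf(w_j^Tx+b_j),\qquad \|w_j\|\le B,\qquad R=\sum_{j=1}^M|v_j|\,\|w_j\|. \tag{1}$$

The networks of [1] are those with $b_j=0$. For $S\in\mathbb R^{k\times d}$ the network with a reduction layer is

$$y_S(x)=v_0+\sum_{j=1}^M v_jf\Big(\frac1k(Sw_j)^T(Sx)+b_j\Big)=y\Big(\frac1kS^TSx\Big). \tag{2}$$

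Two quantities govern the answer. The first, $\tau\in[0,\infty]$, is the supremum of those $t>0$ for which $f$ has a bounded analytic extension to $\{|\operatorname{Im}z|<t\}$. We put $\tau=0$ if there is no such $t$. Thus $\tau=\pi/2$ for $\tanh t$, $\tau=\pi$ for $(1-e^{-t})/(1+e^{-t})$, and $\tau=\infty$ for the error function.

The second quantity does not depend on $f$. Write $\sigma_1\ge\sigma_2\ge\dots$ for singular values and $\|K\|_p=(\sum_m\sigma_m(K)^p)^{1/p}$. A *configuration of radius* $\beta$ consists of:

- finitely many vectors $a_j,u_l$ in a Euclidean space of any dimension, with $\|a_j\|\le\beta$ and $\|u_l\|\le1$;
- real numbers $b_j$;
- positive probability vectors $(\mu_j)$ and $(\nu_l)$.

For a function $g$ put

$$K[g]=\big(\sqrt{\mu_j}\,g(a_j^Tu_l+b_j)\sqrt{\nu_l}\big)_{j,l},\qquad [g]_{p,\beta}=\sup\|K[g]\|_p, \tag{3}$$

where the supremum is over all configurations of radius $\beta$. For $1\le p\le2$ let

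$$N_p(t)=[\,s\mapsto e^{\mathrm is}\,]_{p,t},\qquad h(p)=\sup_{t>0}\frac{\log N_p(t)}{t}. \tag{4}$$

Lemma 1 in Section 4 shows that $h$ is a continuous decreasing bijection of $[1,2]$ onto $[0,1]$, and bounds it explicitly from both sides. Define

$$\alpha=h^{-1}\big(\min\{1,\tau/B\}\big). \tag{5}$$

**Theorem 1.** *Let either $1\le p<2$, $Bh(p)<\tau$ and $\Gamma=[f']_{p,B}$, or $p=2$ and $\Gamma=C_L$. Then $\Gamma$ is finite, and it depends only on $f$, $B$ and $p$. For every network (1), every $\varepsilon>0$ and $\delta\in(0,1)$, and $1\le k\le d$, the following hold.*

*(a) If $k\ge(\Gamma R/\varepsilon)^p$, there is a matrix $S$ with $SS^T=kI$ such that*

$$\sup_{x\in X}|y(x)-y_S(x)|\le\varepsilon. \tag{6}$$

*(b) There is a centered normal distribution on $\mathbb R^d$, depending only on the network and on $p$, with the following property. Obtain the rows of $S/\sqrt k$ by orthonormalizing $k$ independent samples from it. If*

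$$k\ge\max\big\{40(\Gamma R/\varepsilon)^p,\ 32\log(2/\delta)\big\},$$

*then (6) holds with probability at least $1-\delta$.*

**Proof.** Finiteness of $\Gamma$ is Lemma 2(a). We first find an orthonormal basis $e_1,\dots,e_d$ such that $\Sigma=\sum_m m^{-2/p}e_me_m^T$ satisfies

$$|y(x)-y(x')|\le\Gamma R\,\|\Sigma^{1/2}(x-x')\|,\qquad x,x'\in X. \tag{7}$$

We may assume that $R>0$ and absorb the neurons with $v_jw_j=0$ into $v_0$. Put $\mu_j=|v_j|\|w_j\|/R$ and $\bar w_j=\operatorname{sgn}(v_j)w_j/\|w_j\|$. Let $W$ have columns $\sqrt{\mu_j}\,\bar w_j$, so that $\|W\|_2=1$.

For $p=2$ we have

$$|y(x)-y(x')|\le C_LR\sum_j\mu_j|\bar w_j^T(x-x')|\le C_LR\,\|W^T(x-x')\|.$$

The $m$-th eigenvalue of $WW^T$ is at most $1/m$, so its eigenbasis gives (7).

Let $p<2$. Then $\tau>0$ and $y$ is smooth. Every matrix in the compact convex set

$$\mathcal H=\operatorname{conv}\{\nabla y(x)\nabla y(x)^T:x\in X\}$$

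has the form $GG^T$, where $G$ has columns $\sqrt{\nu_l}\,\nabla y(u_l)$ with $u_l\in X$. For the configuration with $a_j=w_j$ we have $G=R\,WK[f']$. Put $s=p/(p+2)$, so that $1/(2s)=1/2+1/p$. Hölder's inequality (12) gives $\|G\|_{2s}\le\Gamma R$, that is,

$$\operatorname{tr}H^s\le(\Gamma R)^{2s},\qquad H\in\mathcal H.$$

For $\eta>0$ let $H$ maximize $\operatorname{tr}(H+\eta I)^s$ over $\mathcal H$, and call the maximum $T$. Then $T\le(\Gamma R)^{2s}+d\eta^s$. Let $g=\nabla y(x)$ with $x\in X$. The derivative in the direction $gg^T-H$ is nonpositive, so

$$g^T(H+\eta I)^{s-1}g\le\operatorname{tr}\big[(H+\eta I)^{s-1}H\big]\le T.$$

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H+\eta I$, with eigenvectors $e_m$. Since $m\lambda_m^s\le T$ and $(1-s)/s=2/p$, we have $\lambda_m^{s-1}\ge(m/T)^{2/p}$. Therefore

$$\sum_m m^{2/p}(e_m^Tg)^2\le T^{1+2/p}=T^{1/s}.$$

Let $\eta\to0$ along a sequence for which the bases converge. In the limit, $\|\Sigma^{-1/2}\nabla y(x)\|\le\Gamma R$ on $X$. The mean value theorem now gives (7).

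In both parts of the theorem $P=S^TS/k$ is an orthogonal projection and $y_S(x)=y(Px)$. For (a), take the rows $\sqrt k\,e_1^T,\dots,\sqrt k\,e_k^T$. By (7) the error is at most $\Gamma R(k+1)^{-1/p}\le\varepsilon$.

For (b), use the distribution $N(0,\Sigma^2)$ and work in the basis $(e_m)$. The samples are the columns of $\Sigma\Omega$, where $\Omega$ is a $d\times k$ standard normal matrix. Let $r=\lfloor k/4\rfloor$ and $\gamma=(r+1)^{-2/p}$. Subscripts 1 and 2 will refer to the first $r$ and the remaining coordinates. Then $\|\Sigma_2\|_{op}=\gamma$ and, since $k>22$,

$$\|\Sigma_2\|_2^2\le\gamma^2\sum_{m>r}\Big(\frac{r+1}m\Big)^2\le\gamma^2(r+2)\le\gamma^2k.$$

By (13) with $t=\sqrt k/4$, with probability at least $1-2e^{-k/32}\ge1-\delta$ we have

$$\sigma_r(\Omega_1)\ge\tfrac14\sqrt k,\qquad \|\Sigma_2\Omega_2\|_{op}\le\tfrac94\gamma\sqrt k.$$

For $x\in X$ the vector $z=x-Px$ satisfies $\|z\|\le1$ and $\Omega_1^T\Sigma_1z_1=-\Omega_2^T\Sigma_2z_2$. Hence $\|\Sigma_1z_1\|\le9\gamma$, and $z^T\Sigma z\le\|\Sigma z\|\le10\gamma$. By (7) the error is at most $\sqrt{10}\,\Gamma R(4/k)^{1/p}\le\varepsilon$. ∎

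The condition $Bh(p)<\tau$ is sharp up to its endpoint. Let $k^*(\varepsilon)$ be the least $k\ge1$ with the following property: for every network (1) with $R\le1$, whatever $d$ and $M$, there are a linear map $S:\mathbb R^d\to\mathbb R^k$ and a function $\Phi:\mathbb R^k\to\mathbb R$ such that $|y(x)-\Phi(Sx)|\le\varepsilon$ on $X$. No condition is placed on $\Phi$.

**Theorem 2.** *For every sigmoidal $f$ and every $B>0$,*

$$\limsup_{\varepsilon\to0}\frac{\log k^*(\varepsilon)}{\log(1/\varepsilon)}=\alpha.$$

*In particular, the exponent is 1 if and only if $B\le\tau$. If $B<\tau$, then $k^*(\varepsilon)=\Theta(1/\varepsilon)$.*

**Proof.** Theorem 1 applies to $p=2$, to every $p\in(\alpha,2)$, and to $p=1$ if $B<\tau$. This gives the upper bounds.

Suppose that $\alpha=1$. Then $\tau>0$, so $f$ is smooth, and $f$ is not affine. Choose $b$ and $0<\beta\le\min\{1,B\}$ such that $|f''|\ge c>0$ on $[b-\beta,b+\beta]$. With $d=k+1$, the network

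$$y(x)=\frac1{2d}\sum_{j=1}^d\big[f(b+\beta x_j)+f(b-\beta x_j)\big]$$

has $R\le1$. The kernel of $S$ contains a unit vector $x$, and $|y(x)-y(0)|\ge c\beta^2/(2d)$. Hence $k^*(\varepsilon)+1\ge c\beta^2/(4\varepsilon)$, as required.

It remains to treat $\alpha>1$. Assume that $1\le p<2$ and $k^*(\varepsilon)\le\varepsilon^{-p}$ for all small $\varepsilon$. We must show that $p\ge\alpha$.

By the assumption there is a constant $C_1$ such that, for every $k\ge0$ and every network (1), some subspace $L$ of codimension at most $k$ satisfies

$$|y(x)-y(x')|\le C_1R(k+1)^{-1/p}\qquad\text{if }x,x'\in X,\ x-x'\in L. \tag{8}$$

Indeed, for large $k$ take $L=\ker S$, and for the remaining $k$ use the bound $2C_LR$.

Fix $0<\beta<B$ and put $\kappa=B-\beta$ and $\eta=\kappa/B$. Let $\chi\ne0$ be a real Schwartz function and $g=f*\chi$. Take any configuration of radius $\beta$, and let $K=K[g']$ and $1\le m\le\operatorname{rank}K$. We shall bound $\sigma_m(K)$ by encoding $K$ in the gradient of a network.

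Let the columns of $U$ be the first $m$ left singular vectors of $K$. Let $c_j\in\mathbb R^m$ be the $j$-th row of $U$ divided by $\sqrt{m\mu_j}$, and put $\rho_j=\max\{1,\|c_j\|\}$. Then

$$\sum_j\mu_jc_jc_j^T=I/m,\qquad\sum_j\mu_j\rho_j\le2.$$

Define

$$w_j=\Big(\frac{a_j}{\sqrt{1-\eta}},\ \frac{B\sqrt\eta\,c_j}{\rho_j}\Big),\qquad Y(x)=\sum_j\mu_j\rho_j\,g(w_j^Tx+b_j).$$

We have $\|w_j\|^2\le\beta^2/(1-\eta)+B^2\eta=B^2$. The function $g$ is a uniform limit of finite combinations of translates of $f$ whose coefficients have absolute sum at most $\|\chi\|_{L^1}$. So $Y$ is a uniform limit of networks (1) with $R\le2B\|\chi\|_{L^1}$. Apply (8) with $k=\lfloor m/2\rfloor$ to a sufficiently close one. This gives a subspace $L$ of codimension at most $m/2$ such that

$$|Y(x)-Y(x')|\le3BC_1\|\chi\|_{L^1}(2/m)^{1/p}\qquad\text{if }x,x'\in X,\ x-x'\in L. \tag{9}$$

Let $Q$ be the orthogonal projection of $\mathbb R^m$ onto $\{z:(0,z)\in L\}$. Its rank is at least $m/2$. For a unit vector $z$ in its range, take $x=(\sqrt{1-\eta}\,u_l,\sqrt\eta\,z)$ and $x'=(\sqrt{1-\eta}\,u_l,0)$. Then $w_j^Tx=a_j^Tu_l+\kappa c_j^Tz/\rho_j$. Since $|g''|\le\|\chi''\|_{L^1}$ and $\rho_j\ge1$, Taylor's formula gives

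$$\Big|Y(x)-Y(x')-\kappa\sum_j\mu_jg'(a_j^Tu_l+b_j)\,c_j^Tz\Big|\le\frac{\kappa^2\|\chi''\|_{L^1}}{2m}. \tag{10}$$

The sum in (10) equals $z^TU^TK_l/\sqrt{m\nu_l}$, where $K_l$ is the $l$-th column of $K$. Let $\Delta$ be the sum of the right-hand sides of (9) and (10). Maximizing over $z$ separately for each $l$, we get $\kappa\|QU^TK_l\|\le\Delta\sqrt{m\nu_l}$. Squaring and summing over $l$,

$$\Delta^2m\ge\kappa^2\|QU^TK\|_2^2\ge\kappa^2\,\frac m2\,\sigma_m(K)^2.$$

As $p\ge1$, it follows that

$$\sigma_m(K)\le C_2\big(\|\chi\|_{L^1}+\|\chi''\|_{L^1}\big)m^{-1/p},$$

with $C_2$ independent of $\chi$, $m$ and the configuration. For every $p'\in(p,2]$ we may sum the $p'$-th powers, which gives

$$[(f*\chi)']_{p',\beta}\le C_3\big(\|\chi\|_{L^1}+\|\chi''\|_{L^1}\big).$$

By Lemma 2(b), $\beta h(p')\le\tau$. Letting $\beta\to B$ and $p'\to p$ gives $h(p)\le\tau/B$, so $p\ge\alpha$. ∎

For the hyperbolic tangent the constants are explicit.

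**Corollary.** *Let $f=\tanh$, $1\le p<2$ and $Bh(p)<\pi/2$. Then $\Gamma\le2/\cos^2(Bh(p))$. In particular, (6) is attained when*

$$k\ge\frac{2R}{\varepsilon\cos^2B}\quad(B<\pi/2),\qquad\text{or}\qquad k\ge\Big(\frac{2R}{\varepsilon\cos^2(B/2)}\Big)^{6/5}\quad(B<\pi).$$

*For $B>\pi/2$ we have $\alpha>1$ and*

$$\frac{2B}{B+\pi}\le\alpha\le\frac{2B}{B+\pi/2}.$$

*For $B=\pi$ we have $1.18<\alpha\le1.2$.*

**Proof.** For $|\operatorname{Im}z|<\pi/2$,

$$f'(z)=\int_{\mathbb R}\varphi(\omega)e^{\mathrm i\omega z}\,d\omega,\qquad\varphi(\omega)=\frac{\omega}{2\sinh(\pi\omega/2)}>0.$$

Hence $\Gamma\le\int\varphi(\omega)e^{Bh(p)|\omega|}d\omega\le2f'(\mathrm iBh(p))=2/\cos^2(Bh(p))$. The rest follows from Theorem 1, Lemma 1(c) and the values (15). ∎

For example, if $B=R=1$ and $\varepsilon=0.01$, then $k=686$ serves all inputs in the ball. The bound (11) below asks for more than $40000\log(2n/\delta)$ coordinates to serve $n$ inputs.

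## 3. Linear projections: a short review

Let $S$ have independent $N(0,1)$ entries. Theorem 1 of [1] is stated with $\max_j|v_j|\|w_j\|$ where we have the sum $R$, and in that form it needs a correction. Splitting a neuron into $M$ equal copies divides the maximum by $M$ but changes neither $y$ nor $y_S$. The stated bound would then give accuracy of order $1/M$ with $k=O(\log M)$, which is false for a single tanh neuron. Its proof distributes the event that a sum exceeds $\varepsilon$ over the summands without dividing $\varepsilon$.

We therefore compare with the following version. If $\eta=\varepsilon/(C_LR)<1$ and

$$k\ge\frac{\log(2n/\delta)}{\eta^2/4-\eta^3/6}, \tag{11}$$

then $|y-y_S|\le\varepsilon$ at $n$ given points with probability at least $1-\delta$.

To see this, bound $|y(x)-y_S(x)|/(C_LR)$ by $\sum_j\mu_j|\bar w_j^T(S^TS/k-I)x|$. By polarization, this is at most a convex combination of variables distributed as $|\zeta|$, where $\zeta=\chi_k^2/k-1$. By Jensen's inequality, its moment generating function at $0<t<k/2$ is at most $Ee^{t|\zeta|}\le2Ee^{t\zeta}$. The last step holds because the cumulants of $\zeta$ are nonnegative. The choice $t=k\eta/(2+2\eta)$ bounds the tail by $2((1+\eta)e^{-\eta})^{k/2}$, and a union bound gives (11).

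The exponent 2 in (11) cannot be lowered by another distribution of $S$ chosen independently of the network. For small $\varepsilon$ and $\delta$, suppose that $\|Sx\|^2/k$ is within $\varepsilon$ of 1 with probability at least $1-\delta$ for each unit vector $x$. Then $k=\Omega(\min\{d,\varepsilon^{-2}\log(1/\delta)\})$ [17]. A single tanh neuron with $w=x$ has $y_S(x)=\tanh(\|Sx\|^2/k)$, so the same lower bound applies to (2).

We use three standard facts.

*Hölder's inequality* [18, Section 3.3]. For all $p,q,r>0$ with $1/r=1/p+1/q$,

$$\|AZ\|_r\le\|A\|_q\|Z\|_p. \tag{12}$$

*Normal matrices* [14,19]. Let $\Omega$ be an $r\times k$ standard normal matrix, $A$ a fixed matrix and $t>0$. Each of the inequalities

$$\sigma_r(\Omega)\ge\sqrt k-\sqrt r-t\quad(\text{for }r\le k),\qquad\|A\Omega\|_{op}\le\|A\|_2+(\sqrt k+t)\|A\|_{op} \tag{13}$$

holds with probability at least $1-e^{-t^2/2}$.

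*Bernstein's inequality* [20]. A bounded function $\psi$ whose Fourier transform is supported in $[-\xi,\xi]$ extends to an entire function, and $\|\psi^{(r)}\|_{L^\infty}\le\xi^r\|\psi\|_{L^\infty}$ on the real line.

## 4. Matrices of functions of inner products

We now turn to the matrices (3). If $\|a_j\|\le\beta$ and $\|u_l\|\le1$, then every complex matrix $Z$ satisfies the known Schur product bound

$$\big\|(a_j^Tu_l\,Z_{jl})_{j,l}\big\|_p\le\beta\|Z\|_p,\qquad1\le p\le2. \tag{14}$$

For $p=2$ this holds entry by entry. For $p=1$ it suffices to take $Z_{jl}=\phi_j\psi_l$. The matrix on the left is then a product of two matrices with Frobenius norms at most $\beta\|\phi\|$ and $\|\psi\|$. Complex interpolation of Schatten norms gives the other $p$.

Expanding the exponential and using (14) gives $N_p(t)\le e^t$. The first lemma describes the growth of $N_p$ more precisely.

**Lemma 1.** *Let $1\le p\le2$.*

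*(a) $t^{-1}\log N_p(t)\to h(p)$ as $t\to\infty$.*

*(b) $h_-(p)\le h(p)\le h_+(p)$, where*

$$h_-(p)=\sup_{0<q<1}\frac{1-q^2-(1-q^p)^{2/p}}{2q},\qquad h_+(p)=\sup_{0<q<1}\frac{q^{p-1}-q}{1+q^p}.$$

*(c) The function $h$ is continuous and strictly decreasing, with $h(1)=1$ and $h(2)=0$. For $\theta=2/p-1$ it satisfies $\theta/2\le h(p)\le\theta$.*

For $p=6/5$, the substitution $u=q^{-1/5}-q^{1/5}$ turns the quotient in $h_+$ into $u/(1+u^2)$. For $p=1.18$, the quotient in $h_-$ at $q=0.15$ exceeds $0.504$. Thus

$$h(6/5)\le\tfrac12<h(1.18). \tag{15}$$

The second lemma passes from exponentials to the activation function and back.

**Lemma 2.** *Let $1\le p\le2$ and $\beta>0$.*

*(a) If $\beta h(p)<\tau$, then $[f']_{p,\beta}<\infty$.*

*(b) If there is a constant $C$ such that $[(f*\chi)']_{p,\beta}\le C(\|\chi\|_{L^1}+\|\chi''\|_{L^1})$ for all real Schwartz functions $\chi$, then $\beta h(p)\le\tau$.*

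## 5. Conclusions

A reduction layer adapted to the weights preserves a sigmoidal network on the whole unit ball, in a dimension independent of $n$, $M$ and $d$. The optimal exponent of $1/\varepsilon$ is $h^{-1}(\min\{1,\tau/B\})$. It is attained within the architecture (2), and replacing the rest of the network by an arbitrary function does not lower it. The exponent stays at 1 until $B$ reaches $\tau$, and for $0<\tau<\infty$ it then increases strictly towards 2.

We have not found a closed form for $h$ on $(1,2)$. We conjecture that $h=h_-$, which would mean that normal distributions are extremal in (4). The networks in our lower bound use biases, so the exponent for networks without biases may be smaller. For $p<2$ we make no claim about the cost of computing the basis in (7).

## Appendix A. Proof of Lemma 1

For the exponential function, biases only multiply rows of (3) by numbers of modulus one, so we omit them.

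*Part (a).* Take configurations $(a',u')$ and $(a'',u'')$ of radii $s$ and $t$. With product weights, form the vectors

$$a=\Big(\sqrt{\tfrac{s+t}s}\,a',\sqrt{\tfrac{s+t}t}\,a''\Big),\qquad u=\Big(\sqrt{\tfrac s{s+t}}\,u',\sqrt{\tfrac t{s+t}}\,u''\Big).$$

This configuration has radius $s+t$, and its matrix is the Kronecker product of the two given matrices. So $\log N_p$ is superadditive. It is also nonnegative and nondecreasing, and Fekete's lemma gives (a).

*The upper bound in (b).* For $p=1$ it follows from $N_1(t)\le e^t$. Let $p>1$ and $\|a_j\|,\|u_l\|\le1$, and put

$$Z(t)=\big(\sqrt{\mu_j}\,e^{\mathrm ita_j^Tu_l}\sqrt{\nu_l}\big)_{j,l}.$$

Pad this matrix with zeros to make it square. Let $A_s$ and $U_s$ be the diagonal matrices formed by the $s$-th coordinates of the $a_j$ and of the $u_l$. Then

$$Z'=\mathrm i\sum_sA_sZU_s,\qquad\sum_sA_s^2\preceq I,\qquad\sum_sU_s^2\preceq I.$$

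At a given $t$, take a singular value decomposition $Z=WDV^*$. The function $\|Z\|_p^p$ is differentiable, with gradient $pWD^{p-1}V^*$ [21]. In terms of the Hermitian matrices $\tilde A_s=W^*A_sW$ and $\tilde U_s=V^*U_sV$,

$$\frac1p\frac d{dt}\|Z\|_p^p=-\sum_{s,m,n}\sigma_m^{p-1}\sigma_n\operatorname{Im}\big(\tilde A_{s,mn}\tilde U_{s,nm}\big).$$

The imaginary part is antisymmetric in $(m,n)$. By the definition of $h_+$,

$$|\sigma_m^{p-1}\sigma_n-\sigma_n^{p-1}\sigma_m|\le h_+(p)(\sigma_m^p+\sigma_n^p).$$

Therefore

$$\frac1p\frac d{dt}\|Z\|_p^p\le h_+(p)\sum_m\sigma_m^p\sum_{s,n}|\tilde A_{s,mn}||\tilde U_{s,mn}|\le h_+(p)\|Z\|_p^p.$$

The last step is the Cauchy–Schwarz inequality, since $\sum_{s,n}|\tilde A_{s,mn}|^2=(\sum_s\tilde A_s^2)_{mm}\le1$, and likewise for $\tilde U_s$. As $\|Z(0)\|_p=1$, we obtain $N_p(t)\le e^{h_+(p)t}$.

*The lower bound in (b).* Write $h=h(p)$. Let $\mu,\nu$ be finite measures on $\mathbb R^D$, supported in centered balls of radii $\rho,\rho'$. The operator from $L^2(\nu)$ to $L^2(\mu)$ with kernel $e^{\mathrm ia^Tu}$ has Schatten $p$-norm at most

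$$e^{h\rho\rho'}\sqrt{\mu(\mathbb R^D)\,\nu(\mathbb R^D)}. \tag{16}$$

For finitely supported measures this follows from (4) by rescaling. In general, round $a$ and $u$ to fine finite nets of the two balls. The kernels converge uniformly, so each singular value converges, and Fatou's lemma gives (16).

Fix $0<q<1$ and put $s=q/(1-q^2)$. Let $T$ be the operator with kernel $e^{\mathrm iau}$ on $L^2(N(0,s))$. It is unitarily equivalent to the operator on $L^2(\mathbb R)$ with kernel

$$(2\pi s)^{-1/2}\exp\Big(\mathrm iau-\frac{1-q^2}{4q}(a^2+u^2)\Big).$$

By Mehler's formula with parameter $\mathrm iq$, this kernel is a constant multiple of $\sum_{n\ge0}(\mathrm iq)^n\phi_n(a)\phi_n(u)$, where the $\phi_n$ are suitably dilated orthonormal Hermite functions. Since $\|T\|_2=1$, the singular values of $T$ are $\sqrt{1-q^2}\,q^n$. Thus

$$\|T\|_p^2=\frac{1-q^2}{(1-q^p)^{2/p}}.$$

Let $\lambda>h$, and suppose first that $2\lambda s<1$. Let $\gamma_j$ be the $N(0,sI_D)$-measure of the shell $\{j\le\|a\|^2<j+1\}$. Split $T^{\otimes D}$ into blocks according to these shells and apply (16) to each block. Using $\sqrt{(j+1)(l+1)}\le1+(j+l)/2$ and then the Cauchy–Schwarz inequality, we get

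$$\|T\|_p^D\le e^h\Big(\sum_{j\ge0}e^{hj/2}\sqrt{\gamma_j}\Big)^2\le\frac{e^h}{1-e^{h-\lambda}}\sum_{j\ge0}e^{\lambda j}\gamma_j\le\frac{e^h}{1-e^{h-\lambda}}(1-2\lambda s)^{-D/2}.$$

Letting $D\to\infty$ gives $\|T\|_p^2(1-2\lambda s)\le1$, that is,

$$1-q^2-2\lambda q\le(1-q^p)^{2/p}.$$

This inequality is trivially true if $2\lambda s\ge1$. Letting $\lambda\downarrow h$ proves $h\ge h_-(p)$.

*Part (c).* By (b), $h(1)=1$ and $h(2)=0$. For a fixed nonzero matrix, $\log\|K\|_p$ is a continuous convex function of $\theta=2/p-1$. So $h$ is a finite, convex and lower semicontinuous function of $\theta\in[0,1]$. It is therefore continuous, and $h/\theta$ is nondecreasing in $\theta$, with value 1 at $\theta=1$. Taking $q=1/2$ in $h_-$ and differentiating at $\theta=0$, we find

$$\lim_{\theta\to0}\frac h\theta\ge\frac14\log4+\frac34\log\frac43>\frac12.$$

This proves $\theta/2\le h\le\theta$ and the strict monotonicity. ∎

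## Appendix B. Proof of Lemma 2

Put $\xi=1/(4\beta)$. Choose a Schwartz function $\chi_0$ whose Fourier transform is supported in $[-\xi,\xi]$ and satisfies $\sum_{n\in\mathbb Z}\hat\chi_0(\omega-n\xi)=1$. Let

$$\chi_n(t)=e^{\mathrm in\xi t}\chi_0(t),\qquad g_n=(f*\chi_n)'=f'*\chi_n,\qquad G_n=\|g_n\|_{L^\infty}.$$

Then $f'=\sum_ng_n$ in the sense of tempered distributions. Moreover $g_n(t)=e^{\mathrm in\xi t}\psi_n(t)$, where the Fourier transform of $\psi_n$ is supported in $[-\xi,\xi]$. By Bernstein's inequality, $\|\psi_n^{(r)}\|_{L^\infty}\le\xi^rG_n$.

We claim that

$$\tfrac12G_nN_p(\beta\xi|n|)\le[g_n]_{p,\beta}\le2G_nN_p(\beta\xi|n|). \tag{17}$$

For a configuration of radius $\beta$ let $E=K[t\mapsto e^{\mathrm in\xi t}]$. The norm $\|E\|_p$ does not depend on the biases, and its supremum over configurations is $N_p(\beta\xi|n|)$. Expanding $\psi_n$ at $b_j$ gives

$$K[g_n]_{jl}=\sum_{r\ge0}\frac{\psi_n^{(r)}(b_j)}{r!}(a_j^Tu_l)^rE_{jl}.$$

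By (14), the terms with $r\ge1$ have total norm at most $(e^{1/4}-1)G_n\|E\|_p\le0.3\,G_n\|E\|_p$. The term with $r=0$ has norm at most $G_n\|E\|_p$. Its norm is at least $0.8\,G_n\|E\|_p$ if all the $b_j$ are set equal to a point where $|\psi_n|\ge0.8\,G_n$. This proves (17).

*Part (a).* Choose $t$ with $\beta h(p)<t<\tau$. By Cauchy's estimate, $f'$ is bounded and analytic in a strip slightly wider than $|\operatorname{Im}z|\le t$. The function $\chi_0$ is entire and decreases rapidly in every horizontal strip. So in

$$g_n(s)=\int f'(s-z)\,e^{\mathrm in\xi z}\chi_0(z)\,dz$$

we may move the contour to $\operatorname{Im}z=t\operatorname{sgn}n$. This gives $G_n\le Ce^{-t\xi|n|}$. Hence $\sum_ng_n$ converges uniformly to $f'$, and by (17)

$$[f']_{p,\beta}\le2C\sum_ne^{-(t-\beta h(p))\xi|n|}<\infty.$$

*Part (b).* We may assume that $h(p)>0$. Applying the hypothesis to the real and imaginary parts of $\chi_n$ gives $[g_n]_{p,\beta}\le C'(1+n^2)$. By (17) and Lemma 1(a), for every $t<\beta h(p)$ there is a constant $C_t$ with $G_n\le C_te^{-t\xi|n|}$. The Taylor expansion of $\psi_n$ at $\operatorname{Re}z$ shows that

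$$|g_n(z)|\le G_n\,e^{(|n|+1)\xi|\operatorname{Im}z|}.$$

So $\sum_ng_n$ converges uniformly in every strip $|\operatorname{Im}z|\le t'$ with $t'<\beta h(p)$. Its sum is a bounded analytic function that equals $f'$ almost everywhere on the real line. A primitive of this sum extends $f$. That primitive is bounded in the strip, because $f$ is bounded on the real line and the derivative is bounded in the strip. Hence $\tau\ge\beta h(p)$. ∎
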